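# A SHORT PROOF OF THE LIMIT THEOREMS FOR ERROR-DEPENDENT SMOOTHING IN LOCAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and Hall (2002) let the bandwidth of each observation in a local-linear fit depend on its error, or on its residual. They stated one asymptotic expansion for both estimators, at a point where the design density is positive and both it and the regression function are twice continuously differentiable. We give a short, self-contained proof of this expansion, with two necessary corrections. The published bias omits a term, which vanishes for symmetric errors and an even bandwidth function. Also, with known errors and an unbounded bandwidth function, a global condition on the regression function must be added to their moment conditions; integrability suffices. For residuals we assume, as they do, finite error variance, a bandwidth function bounded away from zero and infinity, Hölder derivatives for that function and the kernel, and a mildly oversmoothed pilot estimator. One use of the Cauchy–Schwarz inequality then replaces their analysis of a quadratic form, and their condition on a modulus of continuity is not needed.

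*Key words and phrases:* Bandwidth, kernel method, nonparametric regression, pilot estimator, residual, variance reduction.

## 1. Introduction

Many refinements of kernel smoothing make use of a preliminary estimate. Abramson (1982) varied the bandwidth with the density in order to reduce bias. Linton and Xiao (2007) and Young, Shah and Samworth (2026) reduce variance in regression by estimating the score function of the errors. Cheng and Hall (2002) reduce it by giving narrower kernels to observations with smaller errors. Their theory rests on one expansion, stated in their Theorem 2.1 for an "ideal" estimator that knows the errors, and in their Theorem 2.2 for a "realistic" estimator that uses residuals. We know of no proof other than theirs.

The realistic case is the difficult one, because each residual depends on the errors at neighbouring design points. Cheng and Hall linearise the weights and substitute a uniform stochastic expansion of the pilot estimator. This produces a quadratic form in the errors, whose diagonal and off-diagonal parts require separate calculations. Giné and Sang (2010) analyse a similar U-statistic in variable-bandwidth density estimation.

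In this paper we show that the dependence need not be analysed at all. An oversmoothed pilot has random error of smaller order than $n^{-2/5}$, so this error can be discarded in absolute value, whatever its correlation with the data. What remains of the pilot's error is a deterministic function, and its effect is an average of independent variables. The proof needs no quadratic form, no uniform bound on the pilot's random error, and no rate for the continuity of the second derivatives.

Several ingredients are borrowed. The ratio formula, the use of Lindeberg's theorem, and the linearisation of the weights by a kernel with two vanishing moments all appear in Cheng and Hall's proof. Our treatment of the ideal case is a streamlined version of theirs. The integration by parts that controls the design is the device of Nadaraya (1965) and Schuster (1969).

The published statements cannot be proved exactly as printed, since they fail in some cases. Section 2.5 identifies the two corrections and shows that each is needed. Neither affects Cheng and Hall's variance reductions for symmetric errors, an even bandwidth function and an integrable response.

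## 2. Methodology and Main Results

### 2.1. Model and estimator

Let $Y_i=g(X_i)+\epsilon_i$ for $1\le i\le n$. The pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$, where $X$ is independent of $\epsilon$ and $E\epsilon=0$. Write $K_s(u)=s^{-1}K(u/s)$. Given bandwidths $h_1,\dots,h_n$, let $\hat g(x)$ be the value of $\alpha$ in the pair $(\alpha,\beta)$ minimising
$$\sum_{i=1}^n\{Y_i-\alpha-\beta(X_i-x)\}^2K_{h_i}(X_i-x).$$

Fix a positive measurable function $H$. The *ideal* estimator takes $h_i=hH(\epsilon_i)$. The *realistic* estimator takes $h_i=hH(\hat\epsilon_i)$, where $\hat\epsilon_i=Y_i-\tilde g(X_i)$ and $\tilde g$ is the ordinary local-linear estimator with kernel $K$ and bandwidth $h_0$. A fit that is not unique may be defined arbitrarily.

We assume throughout:

**(B)** $h\to0$ and $nh\to\infty$. The kernel $K$ is a bounded, symmetric probability density vanishing outside some interval $[-c,c]$. Near $x$, the variable $X$ has a density $f$, and $f$ and $g$ are twice continuously differentiable. Also $f(x)>0$.

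Put $\kappa=\int K^2$, $\kappa_2=\int u^2K(u)\,du$, $\sigma^2=E\epsilon^2$ and
$$\mu=E\{H(\epsilon)^2\},\qquad \nu=E\{\epsilon H(\epsilon)^2\},\qquad \tau=E\{\epsilon^2/H(\epsilon)\}.$$

### 2.2. Overview of theory

The estimator is a rational function of a few weighted averages. In the ideal case their summands are independent, and the expansion follows from means, variances and the central limit theorem.

In the realistic case we must show that changing the weights moves the estimator by $o_p(r)$, where
$$r=h^2+(nh)^{-1/2}\ \ge\ n^{-2/5}.\tag{2.1}$$
To do so we write
$$\hat\epsilon_i=\epsilon_i-b(X_i)-D_i,$$
where $b$ is a deterministic approximation to the pilot's bias. The $D_i$ are $o_p(n^{-2/5})$ on average, and the weights are Lipschitz in the residual, so the $D_i$ can be ignored.

The function $b$ is of size $h_0^2$, which may exceed $r$. However, $b''\to0$, so $b$ is almost linear near $x$. Changing the bandwidth of a symmetric kernel alters neither its integral nor its mean, and for this reason the linear part has no first-order effect.

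### 2.3. Theory in "ideal" case

**Theorem 2.1.** *Assume* (B) *and*
$$E\{H(\epsilon)^3\}+E\{H(\epsilon)^{-1}\}+E[\epsilon^2\{H(\epsilon)+H(\epsilon)^{-1}\}]<\infty.\tag{2.2}$$
*Suppose also that $E|g(X)|<\infty$ or that $H$ is bounded. Then the ideal estimator satisfies*
$$\begin{aligned}\hat g(x)=g(x)&+\tfrac12h^2\kappa_2\Big[g''(x)\,\mu+\Big\{\frac{f''(x)}{f(x)}-\frac{2f'(x)^2}{f(x)^2}\Big\}\nu\Big]\\&+\Big\{\frac{\kappa\tau}{nhf(x)}\Big\}^{1/2}N_n+o_p(h^2),\end{aligned}\tag{2.3}$$
*where $N_n$ converges in distribution to* $\mathrm N(0,1)$.

If $\epsilon$ is symmetric and $H$ is even, then $\nu=0$. With the normalisation $\mu=1$, the bias is then that of the ordinary local-linear estimator, and the asymptotic variance is multiplied by $\tau/\sigma^2$. This is Cheng and Hall's Corollary.

### 2.4. Theory in "realistic" case

**Theorem 2.2.** *Assume* (B), *$\sigma^2<\infty$ and $0<C_1\le H\le C_2<\infty$. Suppose that $H'$ and $K'$ exist and are Hölder continuous with exponent $\eta\in(0,\frac12]$, and that*
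$$n^{1/5}h_0\to\infty,\qquad n^{1/5}h_0^{1+\eta}\to0.\tag{2.4}$$
*Then the realistic estimator satisfies* (2.3).

The restriction $\eta\le\frac12$ costs nothing. A bounded function with a Hölder derivative has a bounded derivative, by the mean value theorem on unit intervals. A bounded Hölder function is also Hölder with every smaller exponent.

Thus the conditions other than (2.4) are Cheng and Hall's assumption (A$_1$). Their assumption (A$_2$) reads
$$n^{1/5}h_0\to\infty,\qquad n^{1/5}h_0=O(n^\delta)\ \text{ for all }\delta>0,\qquad n^{1/5}h_0\,\xi(h_0)^{1/2}\to0,\tag{2.5}$$
where $\xi(t)=\sup_{|u-x|\le t}\{|f''(u)-f''(x)|+|g''(u)-g''(x)|\}$. The first two parts of (2.5) already imply (2.4). The third part can be used instead to dispense with derivatives of $K$ and $H$.

**Proposition 2.3.** *Assume* (B) *with $c=1$, $\sigma^2<\infty$, $0<C_1\le H\le C_2<\infty$ and* (2.5). *If $K$ and $H$ are Lipschitz, then the realistic estimator satisfies* (2.3).

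This covers the Epanechnikov kernel, and the rule $H(u)=|u|^{2/3}$ truncated above and below at fixed positive levels.

### 2.5. Two corrections to the published statements

*The bias.* Cheng and Hall's formula (2.8) is our (2.3) without the term $-2f'(x)^2/f(x)^2$. The two are equivalent if $f'(x)\nu=0$ or $nh^5\to0$, so in those cases we prove the formula as printed.

In every other case covered by our theorems, the printed formula is false. If both formulae held, two asymptotically $\mathrm N(0,1)$ sequences would differ by $(nh^5)^{1/2}\{d+o_p(1)\}$ for a constant $d\ne0$. This is impossible along a subsequence on which $nh^5$ has a positive or infinite limit. The missing term comes from the product written $S_1T_{12}$ in their Appendix, which is dropped there although it contributes at order $h^2$.

For a direct check, take $x=0$, $g=0$, $H$ bounded and $f(u)=(1+u)/2$ on $[-1,1]$. The printed bias is zero. For small $h$, however, the expected ideal least-squares criterion is minimised exactly at
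$$\alpha=-\kappa_2h^2\nu/(1-\kappa_2h^2\mu),$$
in agreement with (2.3).

*Integrability.* Their Theorem 2.1 states no condition on $g$ away from $x$, although an unbounded $H$ gives weight to distant observations. Our condition $E|g(X)|<\infty$ says only that $E|Y|<\infty$, which may well have been tacitly intended. Appendix A.4 shows that it cannot simply be omitted. No such condition is needed in Theorem 2.2.

## Appendix

Take $x=0$. When $f$, $g$ or their derivatives appear as constants, they are evaluated at $0$. The letter $C$ denotes constants not depending on $n$, and inside expectations $H$ means $H(\epsilon)$.

### A.1. Proof of Theorem 2.1

Put $W_i=K_{hH(\epsilon_i)}(X_i)$, $U_i=X_i/h$ and $G(u)=g(u)-g(0)-g'(0)u$. Define
$$S_j=\frac1n\sum_iW_iU_i^j,\qquad T_j=\frac1n\sum_iW_iU_i^j\epsilon_i,\qquad Q_j=\frac1n\sum_iW_iU_i^jG(X_i).$$
A local-linear fit reproduces straight lines, so the normal equations give
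$$\hat g(0)-g(0)=\frac{T_0+Q_0-S_1(T_1+Q_1)/S_2}{S_0-S_1^2/S_2}.\tag{A.1}$$
We shall show that
$$S_0=f+o_p(1),\qquad S_2=\kappa_2f\mu+o_p(1),\tag{A.2}$$
$$S_1=h\kappa_2f'\mu+o_p(r^{1/2}),\qquad T_1=h\kappa_2f'\nu+o_p(r^{1/2}),\tag{A.3}$$
$$Q_0=\tfrac12h^2\kappa_2fg''\mu+o_p(h^2),\qquad Q_1=O_p(h^2),\tag{A.4}$$
$$T_0=\tfrac12h^2\kappa_2f''\nu+\{\kappa f\tau/(nh)\}^{1/2}N_n+o_p(r).\tag{A.5}$$

These relations imply the theorem. The denominator in (A.1) is $f+o_p(1)$, and since $h\le r^{1/2}$,
$$S_1(T_1+Q_1)/S_2=h^2\kappa_2(f')^2\nu/f+o_p(r).$$
Substitution gives (2.3) with remainder $o_p(r)=o_p(h^2)+o_p\{(nh)^{-1/2}\}$, and the last part is absorbed into $N_n$. (If $\tau=0$, then $\epsilon=0$ almost surely, so $T_0=T_1=0$ and (A.1)–(A.4) give the remainder $o_p(h^2)$ directly.)

*Means.* Let $p_j(u)=u^jf(u)$, so that $p_0''(0)=f''$, $p_1''(0)=2f'$ and $p_2''(0)=2f$. Let $\theta$ denote any bounded function on $(0,\infty)$ with $\theta(0+)=0$. For $j=0,1,2$,
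$$\begin{aligned}E\{X^jK_s(X)\}&=p_j(0)+\tfrac12\kappa_2p_j''(0)s^2+s^2\theta(s),\\E\{|G(X)-\tfrac12g''X^2|\,K_s(X)\}&=s^2\theta(s).\end{aligned}\tag{A.6}$$
For small $s$ this is Taylor's theorem. For $s$ bounded away from zero the left sides are $O(s^2)$, because $K_s(X)\le Cs^{-1}I(|X|\le cs)$ and $E|g(X)|<\infty$. If $H$ is bounded, only small $s$ will occur and integrability is not needed.

Now condition on $\epsilon$ and put $s=hH(\epsilon)$. Since $2|\epsilon|H^2\le\epsilon^2H+H^3$, dominated convergence gives, for $\psi=1$ or $\psi=\epsilon$,
$$E(\psi X^jW)=p_j(0)E\psi+\tfrac12h^2\kappa_2p_j''(0)E(\psi H^2)+o(h^2).\tag{A.7}$$

*Variances.* We have $P(|X|\le cs)\le Cs$ for all $s>0$, and $|U|\le cH$ whenever $W\ne0$. Hence
$$E(\psi^2U^{2j}W^2)\le Ch^{-1}E(\psi^2H^{2j-1}).$$
By (2.2), each of $S_0,S_1,S_2,T_1$ is therefore within $O_p\{(nh)^{-1/2}\}=o_p(r^{1/2})$ of its mean. Together with (A.7), this proves (A.2) and (A.3).

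The same conditioning in (A.6) gives $E|Q_0-\frac12g''h^2S_2|=o(h^2)$ and
$$E|Q_1|\le cE\{H|G(X)|W\}\le Ch^2E(H^3).$$
This proves (A.4).

*Normality.* Put $\zeta=h^{1/2}\epsilon W$. By (A.7), $E\zeta\to0$. The function $s\mapsto E\{sK_s(X)^2\}$ is bounded and tends to $\kappa f$ as $s\to0$. So $E\zeta^2\to\kappa f\tau$ and, for each $\delta>0$,
$$E\{\zeta^2I(|\zeta|>\delta n^{1/2})\}\le CE\big[\epsilon^2H^{-1}I\{C|\epsilon|/H>\delta(nh)^{1/2}\}\big]\to0.$$
By Lindeberg's theorem, $(nh)^{1/2}(T_0-ET_0)$ converges in distribution to $\mathrm N(0,\kappa f\tau)$. With (A.7), this proves (A.5). ∎

### A.2. Proof of Theorem 2.2

The hypotheses of Theorem 2.1 hold, so (A.2)–(A.5) are true for the ideal weights $W_i$. It suffices to show that they remain true for the realistic weights $\widehat W_i$. Both weights vanish unless $|X_i|\le ah$, where $a=cC_2$. Let $I_i$ be the indicator of this event, so that $EI_i\le Ch$.

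Choose a closed interval $J$ centred at $0$ such that, on a neighbourhood of $J$, $f$ is positive and $f,g$ are twice continuously differentiable. Define
$$b(u)=\int K(y)\{g(u+h_0y)-g(u)\}\,dy,\qquad D_i=\tilde g(X_i)-g(X_i)-b(X_i).$$
Symmetry of $K$ and uniform continuity of $g''$ give, uniformly on $J$,
$$b=O(h_0^2),\qquad b'=O(h_0),\qquad b''=o(1).\tag{A.8}$$

*Step 1: the pilot.* We prove that
$$(nh)^{-1}\sum_iI_i(1+|\epsilon_i|)|D_i|=o_p(n^{-2/5}).\tag{A.9}$$

Let $F$ and $F_n$ be the true and empirical distribution functions of the design. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)) states that $P(\sup|F_n-F|>t)\le2e^{-2nt^2}$. Since $nh_0^4\to\infty$, the event $\mathcal E=\{\sup|F_n-F|\le h_0^2\}$ has probability tending to $1$. We work on $\mathcal E$, where all the following bounds are non-random and uniform in $u\in J$.

Put $y_j=(X_j-u)/h_0$. If $\phi$ vanishes outside $[-c,c]$ and has Lipschitz constant $L$, integration by parts gives
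$$\begin{aligned}\frac1{nh_0}\sum_j\phi(y_j)&=\int\phi(y)f(u+h_0y)\,dy-\frac1{h_0}\int\phi'(y)(F_n-F)(u+h_0y)\,dy\\&=f(u)\int\phi+O(Lh_0).\end{aligned}\tag{A.10}$$
In particular, the sums $m_k=(nh_0)^{-1}\sum_jy_j^kK(y_j)$ equal $f(u)$, $0$ and $\kappa_2f(u)$ for $k=0,1,2$, up to $O(h_0)$. Hence $\tilde g(u)=\sum_jl_jY_j$ with
$$l_j=\frac{K(y_j)}{nh_0}\cdot\frac{m_2-m_1y_j}{m_0m_2-m_1^2}=\frac{K(y_j)}{nh_0f(u)}\{1+O(h_0)\}.$$

Conditional on the design, $\tilde g(u)$ therefore has variance $\sigma^2\sum_jl_j^2=O\{(nh_0)^{-1}\}$. Its conditional bias is $\sum_jl_jR(y_j)$, where $R(y)=g(u+h_0y)-g(u)-g'(u)h_0y$. Both $R$ and $R'$ are $O(h_0^2)$ on $[-c,c]$. So (A.10) with $\phi=KR$ shows that this bias equals $b(u)+O(h_0^3)$.

Since we have conditioned on the design, we may take $u=X_i$. The Cauchy–Schwarz inequality and (2.4) then give, on $\mathcal E$ and whenever $X_i\in J$,
$$E\{(1+|\epsilon_i|)|D_i|\mid X_1,\dots,X_n\}\le C\{h_0^3+(nh_0)^{-1/2}\}=o(n^{-2/5}).$$
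Now (A.9) follows from $EI_i\le Ch$ and Markov's inequality.

*Step 2: the weights.* Put $w(u,e)=K_{hH(e)}(u)$, so that
$$W_i=w(X_i,\epsilon_i),\qquad \widehat W_i=w\{X_i,\epsilon_i-b(X_i)-D_i\}.$$
With $M(y)=\{yK(y)\}'$, the derivative of $w$ in $e$ is
$$\dot w(u,e)=-\frac{H'(e)}{hH(e)^2}\,M\Big\{\frac u{hH(e)}\Big\}.$$
It vanishes for $|u|>ah$. Moreover $h\dot w(u,\cdot)$ is bounded and Hölder with exponent $\eta$, uniformly in $u$ and $h$.

Set $V_i=b(X_i)\dot w(X_i,\epsilon_i)$. The mean value theorem and (A.8) give
$$|V_i|\le Ch^{-1}h_0^2I_i,\qquad|\widehat W_i-W_i+V_i|\le Ch^{-1}I_i\big(|D_i|+h_0^{2+2\eta}\big).$$
By (A.9), (2.4) and (2.1),
$$n^{-1}\sum_i(1+|\epsilon_i|)\,|\widehat W_i-W_i+V_i|=o_p(r).\tag{A.11}$$
It follows that
$$n^{-1}\sum_i(1+|\epsilon_i|)\,|\widehat W_i-W_i|=O_p(h_0^2)+o_p(r)=o_p(r^{1/2}).$$
When $I_i=1$ we have $|U_i|\le a$ and $|G(X_i)|\le Ch^2$. The change of weights therefore moves $S_0,S_1,S_2,T_1$ by $o_p(r^{1/2})$, and $Q_0,Q_1$ by $o_p(h^2)$. Thus (A.2)–(A.4) are preserved.

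*Step 3: the remaining sum.* By (A.11), $T_0$ changes by $-n^{-1}\sum_i\epsilon_iV_i+o_p(r)$. The summands are independent and identically distributed, and their average has variance at most $Ch_0^4/(nh)=o(r^2)$.

The function $M$ is even and integrates to zero, so $\int\dot w(u,e)\,du=\int u\,\dot w(u,e)\,du=0$ for every $e$. Subtracting from $bf$ its tangent line at $0$, and using (A.8), we obtain
$$|E(\epsilon_1V_1)|=\Big|E\Big\{\epsilon\int b(u)f(u)\,\dot w(u,\epsilon)\,du\Big\}\Big|\le Ch^2\sup_J|(bf)''|=o(h^2).$$
Hence $T_0$ changes by $o_p(r)$, and (A.5) is preserved too. ∎

### A.3. Proof of Proposition 2.3

Step 1 used only that $K$ is Lipschitz and that $h_0^3+(nh_0)^{-1/2}=o(n^{-2/5})$, so (A.9) still holds. Since $c=1$, (2.5) gives $|b'(0)|\le h_0\xi(h_0)=o(n^{-1/5})$. By (A.8), $b(u)-b(0)=o(hn^{-1/5}+h^2)=o(r)$ uniformly in $|u|\le ah$.

Redefine $V_i=v(X_i,\epsilon_i)$, where $v(u,e)=w(u,e)-w\{u,e-b(0)\}$. The function $w(u,\cdot)$ has Lipschitz constant $C/h$. Therefore $|v|\le Ch_0^2/h$ and (A.11) holds.

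Finally, $v(\cdot,e)$ is even, integrates to zero and vanishes outside $[-ah,ah]$. Thus $\int v(u,e)f(u)\,du=O(h^2h_0^2)$ uniformly in $e$, and $E(\epsilon_1V_1)=o(h^2)$. The rest of Steps 2 and 3 is unchanged. ∎

### A.4. Failure of Theorem 2.1 without a global condition

Let $f$ and $K$ both be the uniform density on $[-1,1]$, and let $\epsilon$ have Student's $t$ distribution on four degrees of freedom. Take $H(e)=1+|e|$, $h=n^{-1/5}$ and $g(u)=\exp\{1/(1-u)\}$ for $u<1$. Then (B) and (2.2) hold.

Relations (A.2), (A.3) and (A.5) do not involve $g$, so they remain valid, and the errors contribute $o_p(1)$ to $\hat g(0)$. Here $ES_1=0$, so $S_1=O_p(h^2)$, while $|U_i|\le1/h$. The coefficient of $Y_i$ in $\hat g(0)$ is therefore $n^{-1}W_i\{2+o_p(1)\}$, uniformly in $i$.

The event that $1\le h_i\le2$ and $X_i>1-n^{-1/10}$ has probability of exact order $n^{-9/10}$. With probability tending to $1$ it occurs for some $i$, and then $W_i\ge\frac14$ and $g(X_i)>\exp(n^{1/10})$. Since $g$ is positive, $\hat g(0)\to\infty$ in probability.
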